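# Classes Instead of Environments: $n+3$ Classes Generically Identify the Latent Causes and Additive-Noise Effects of a Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers often rely on features that are effects of the label, and these features can mislead when the environment changes. When causes and effects are latent and nonlinearly mixed, guarantees for telling them apart have mostly required many training environments. We show that the classes of the label can take the place of environments.

We consider any acyclic causal graph on a $K$-class label and latent variables with a positive density, observed through any injective measurable map. We assume that the children of the label have additive noise of unknown distribution and that the mechanisms are generic. Locally Lipschitz mechanisms become generic almost surely after an arbitrarily small Gaussian process perturbation. Let $n$ be the size of the label's Markov blanket. If $K\ge n+3$, then in every additive-noise model that reproduces one labelled distribution, each child of the label matches a true child, with the same noise variable up to an affine map. Any such model with the most children determines the direct causes as a block, the graph among the children, and the invariant predictor.

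The count is nearly exact. For perturbed $C^1$ mechanisms and a label with a parent and a child, the invariant predictor is almost surely not identifiable when $2\le K\le n$. When $K=n+1$ and some latent variable lies outside the blanket, identification fails with positive probability. All results concern population distributions.

## 1 Introduction

A learned predictor can be accurate on its training distribution for reasons that do not carry over to new data. Suppose that a diagnosis is predicted from a medical image that shows both risk factors and consequences of the disease. The consequences may look different in another hospital, while the way the risk factors produce the disease stays the same. A predictor built on the direct causes alone remains valid. However, neither group of variables is observed, since both are mixed into the pixels.

The usual remedy is to compare environments (Peters et al., 2016; Arjovsky et al., 2019). Lu et al. (2021) brought this approach to nonlinear mixing and dependent latent variables. Their method, iCaRL, uses the label and the environment together as an auxiliary variable. They remark after their Theorem 1 that the environment can be dropped if the label takes sufficiently many values.

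That remark concerns the recovery of latent coordinates under an exponential family prior. It does not tell us which coordinates are causes, because a single distribution factorizes along every ordering of a complete graph. It does suggest a question: **can the classes of a label replace environments in separating its latent causes from its latent effects, and how many classes are needed?**

We answer this question when the effects have additive noise. Let $n$ be the number of latent variables in the Markov blanket of the label. Our contributions are the following.

1. For generic mechanisms and $K\ge n+3$ classes, no additive-noise explanation of the data can invent an effect of the label (Theorem 1). The explanation need not be generic or smooth, and it may have any graph and any latent dimension.
2. Under the same conditions, an explanation with the most effects identifies the block of direct causes, the graph among the effects, and the invariant predictor (Theorem 2). This gives an out-of-distribution (OOD) guarantee from one environment (Proposition 2).
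3. We state genericity as a single algebraic condition and prove that it holds almost surely after a random perturbation of locally Lipschitz mechanisms (Proposition 1).
4. For perturbed $C^1$ mechanisms and a label with a parent and a child, identification fails almost surely when $2\le K\le n$. It fails with positive probability when $K=n+1$ and the blanket omits a latent variable (Theorem 3). For graphs of this last kind, only $K=n+2$ remains undecided.

## 2 Preliminaries

### 2.1 Invariant Causal Representation Learning

In the setting of Lu et al. (2021), an observation $O$ is generated from latent variables $X\in\mathbb R^m$ by an injective decoder $f$. The latent variables and the target $Y$ form a directed acyclic graph (DAG). Environments may change the mechanisms of the latent variables, but not the decoder or the mechanism of $Y$. The aim is to learn the conditional distribution of $Y$ given its latent parents, as a function of $O$.

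Their identifiability theorem extends that of Khemakhem et al. (2020). It assumes an exponential family for $X$ given the target and the environment, with a sufficient statistic of dimension $k\ge 2m$. It requires $k+1$ values of the conditioning pair.

### 2.2 Additive Noise Models

A variable has additive noise if it equals a function of its parents plus an independent noise term. When all variables are observed, this restriction identifies causal directions outside exceptional cases (Hoyer et al., 2009; Peters et al., 2014). Those arguments take place in the given coordinates. In our problem the coordinates are unknown, and a competing model can choose them so that its own noise is additive.

## 3 Problem Setup

### 3.1 A Motivating Example

**Model 1.** Let $X_1$ have a positive density, let $Y\in[K]=\{1,\dots,K\}$, and let

$$
P(Y=y\mid X_1)\propto e^{\ell_y(X_1)},\qquad X_2=\phi_Y(X_1)+N,\qquad O=f(X_1,X_2),
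$$

where $N$ is independent noise with density proportional to $e^{\nu}$.

The graph is complete, so it implies no conditional independence among $X_1$, $Y$ and $X_2$. Additive noise nevertheless leaves a trace in the Bayes classifier. Fix $x_1$, and put $t=x_2-\phi_1(x_1)$ and $h_y=\phi_y(x_1)-\phi_1(x_1)$. The log-odds of class $y$ against class $1$ are $w_y(t)=\nu(t-h_y)-\nu(t)+a_y$ for constants $a_y$. Whatever $\nu$ is, they satisfy

$$
w_z(t-h_y)-w_z(t)=w_y(t-h_z)-w_y(t). \tag{1}
$$

Thus the log-odds form a curl-free vector field on the lattice of points $t-\sum_{y\ge2}g_yh_y$, where $g\in\mathbb Z^{K-1}$.

Any model that claims an additive-noise effect must supply such a lattice of observations. A curl-free vector field has one free number per site, namely its potential, although it has $K-1$ components. This gives about $K-2$ constraints per site, against $n$ latent coordinates with which to satisfy them. The count suggests the condition $K\ge n+3$.

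The count is only a heuristic. The true effect satisfies all the constraints because arguments of $\nu$ repeat from site to site, and a measurable decoder might produce other patterns of repetition. The main work of the proof is to exclude them.

### 3.2 Assumptions on the Causal Graph

Let $P_0$ index the parents of $Y$ and let $C$ index its children. For $j\in C$, let $P_j$ index the latent parents of $X_j$. The Markov blanket of $Y$ is $B=P_0\cup C\cup\bigcup_{j\in C}P_j$. We write $n=|B|$ and assume $n\ge1$. All functions are Borel measurable.

**Assumption 1.**

(a) The law of $(X,Y)\in\mathbb R^m\times[K]$ factorizes along a DAG, and each latent variable has a positive density given its parents.

(b) $O=f(X)$, where $f:\mathbb R^m\to\mathbb R^d$ is injective.

(c) $P(Y=y\mid X_{P_0})\propto \exp \ell_y(X_{P_0})$ for real functions $\ell_y$.

(d) For $j\in C$, we have $X_j=\phi_{j,Y}(X_{P_j})+N_j$, where $N_j$ is independent noise with density proportional to $e^{\nu_j}$. For almost every $z$, the map $y\mapsto\phi_{j,y}(z)$ is not constant.

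A *model* is a DAG with mechanisms and a decoder satisfying Assumption 1. Only the children of $Y$ have a restricted functional form. The graph may be complete, and any number of latent variables may lie outside the blanket.

We define the *residuals* and the *invariant predictor* by

$$
N_{j,y}(x)=x_j-\phi_{j,y}(x_{P_j}),\qquad \pi\big(y\mid f(x)\big)=P(Y=y\mid X_{P_0}=x_{P_0}).
$$

Since $f$ is injective, the residuals are also functions of the observation, and $N_j=N_{j,Y}(O)$.

An *explanation* is any model with the same law of $(O,Y)$ as the true one. We mark its ingredients with a tilde. One explanation is always available: declare every latent variable a parent of $Y$. We therefore ask whether an explanation can err in the opposite direction, by claiming an effect that does not exist.

### 3.3 Assumptions on the Mechanisms

Let $\mathcal F$ be the indexed family of scalar functions $\ell_y$, $\phi_{j,y}$ and $\nu_j$. An *entry* is a pair $(F,a)$, with $F\in\mathcal F$ and $a$ in the domain of $F$. Its *argument* is $a$ and its *value* is $F(a)$. A function of no variables has a single entry.

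**Definition 1.** A point $x\in\mathbb R^m$ is *typical* if the following holds for every finite set $T$ of entries. The coordinates of their arguments, together with their values, generate a field of transcendence degree at least $|T|$ over $\mathbb Q(x)$.

**Assumption 2.** The mechanisms are *generic*, meaning that Lebesgue-almost every $x$ is typical.

Informally, a table of $k$ values of the mechanisms cannot be described algebraically by fewer than $k$ real numbers, however its arguments are chosen. Like faithfulness, the assumption excludes exact coincidences. We impose it only on the true model.

**Proposition 1.** *Take any locally Lipschitz functions $\ell_y,\phi_{j,y},\nu_j$ with $e^{\nu_j}$ integrable, and any $\sigma>0$. Add to each function an independent centred Gaussian process with covariance $\sigma^2e^{-\|a-a'\|^2/2}$. Almost surely, the perturbed $e^{\nu_j}$ are integrable, the nonconstancy condition in Assumption 1(d) holds, and the mechanisms are generic.*

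Assumption 2 excludes exactly Gaussian noise. Some exclusion is necessary if the noise variables are to be identified, since two sink children with the same parents and standard Gaussian noise can be rotated into each other.

## 4 Invariant Causal Representation Learning from One Environment

Our results justify the following procedure. It operates on the population distribution, and we make no claim about its computational cost.

> **Algorithm 1.**
>
> **Phase 1.** Among all explanations, choose one in which $Y$ has the most children.
>
> **Phase 2.** Use $\tilde\pi(\cdot\mid O)$ as the representation of the direct causes. Read the graph among the children from their residuals.
>
> **Phase 3.** In a new environment, predict with $\tilde\pi(\cdot\mid O)$.

### 4.1 Phase 1: Identifying Latent Effects

We first state the main result, which applies to every explanation.

**Theorem 1.** *Suppose that the true model satisfies Assumptions 1 and 2 and that $K\ge n+3$. For every explanation, there are an injection $\tau:\tilde C\to C$ and constants $\alpha_k\ne0$ and $\gamma_k$ such that, almost surely,*

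$$
N_{\tau(k),y}(O)=\alpha_k\tilde N_{k,y}(O)+\gamma_k\qquad\text{for all }k\in\tilde C,\ y\in[K], \tag{2}
$$

$$
\tilde\pi(y\mid O)\ \propto\ \pi(y\mid O)\prod_{j\in C\setminus\tau(\tilde C)}e^{\nu_j(N_{j,y}(O))}. \tag{3}
$$

Thus each claimed effect matches a true effect and has the same noise variable up to an affine map. An explanation can get the invariant predictor wrong only by overlooking true effects. In particular, the maximum in Phase 1 exists and equals $|C|$.

Lu et al. also allow additive observation noise. If both models use the same noise law and its characteristic function is nonzero almost everywhere, their deconvolution step recovers the law of $(f(X),Y)$. Theorem 1 then applies with $f(X)$ in place of $O$.

### 4.2 Phase 2: Discovering Direct Causes

Call two random variables *equivalent* if each is almost surely a measurable function of the other. For $k\in\tilde C$, let $Z_k=\big(\tilde N_{k,1}(O)-\tilde N_{k,y}(O)\big)_{y\ge2}$.

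**Theorem 2.** *Under the hypotheses of Theorem 1, take any explanation with the largest number of children. Then $\tau$ is a bijection, and:*

*(i) $\tilde\pi(\cdot\mid O)=\pi(\cdot\mid O)$ almost surely.*

*(ii) $\tilde\pi(\cdot\mid O)$ is equivalent to $X_{P_0}$, and $Z_k$ is equivalent to $X_{P_{\tau(k)}}$.*

*(iii) For $k\ne k'$, the true graph contains $X_{\tau(k)}\to X_{\tau(k')}$ if and only if $\tilde N_{k,1}(O)$ is almost surely a measurable function of $(Z_k,Z_{k'})$.*

The direct causes are recovered as a block, which is what prediction requires. The effect of intervening on the label is also identified, through the usual weighting formula

$$
P\big(O\in A\mid \mathrm{do}(Y=y)\big)=\mathbb E\left[\frac{\mathbf 1\{O\in A,\,Y=y\}}{\pi(y\mid O)}\right].
$$

### 4.3 Phase 3: Learning an Invariant Predictor

Let $\mathcal E_{all}$ contain all environments obtained by replacing the mechanisms of the latent variables with arbitrary conditional densities. The graph must remain acyclic, and the decoder and the mechanism of $Y$ stay fixed. The new mechanisms need not be additive or generic. Let $R^e$ denote the expected log loss in environment $e$.

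**Proposition 2.** *Under the hypotheses of Theorem 2, $\tilde\pi(\cdot\mid O)$ is the conditional law of $Y$ given its parents in every $e\in\mathcal E_{all}$. It minimizes $\sup_{e\in\mathcal E_{all}}R^e$ over all measurable predictors.*

## 5 How Many Classes Are Necessary?

With too few classes, even knowing the graph and all the latent mechanisms is not enough.

**Theorem 3.** *Fix a DAG in which $Y$ has a parent and a child, and fix an injective decoder $f$. Draw the mechanisms as in Proposition 1, starting from $C^1$ functions, and give the remaining latent variables continuous positive conditional densities. Let $\mathcal N$ be the event that, for some Borel bijection $S$ of $\mathbb R^m$, the decoders $f$ and $f\circ S$ give the same law of $(O,Y)$ but invariant predictors that are not almost surely equal.*

*(a) If $2\le K\le n$, then $\mathcal N$ holds almost surely. If also $m>K$ and all mechanisms are smooth, then $S$ can be chosen to be a diffeomorphism.*

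*(b) If $K=n+1\le m$, then $\mathcal N$ holds with positive probability.*

In Model 1, five classes generically suffice and two do not. All proofs are in Appendix B.

## 6 Related Work

**Invariant Prediction.** Peters et al. (2016), Rojas-Carulla et al. (2018) and Arjovsky et al. (2019) use variation across environments. Rosenfeld et al. (2021) show limitations of invariant risk minimization in nonlinear latent models. Yang et al. (2026) identify a causal regression function from one distribution, assuming additive noise in the response and an orthogonality condition on the competing predictors. Our target is categorical, and its mechanism has no prescribed form. The idea of using the label in place of the environment comes from Lu et al. (2021). Zhu et al. (2025) use a related exponential family prior to separate latent confounders from post-treatment variables.

**Causal Representation Learning.** Welch et al. (2024) identify the layers of a Gaussian additive noise model from observational data under linear mixing. Under smooth nonlinear mixing, Zhang et al. (2024) recover the latent Markov network from multiple distributions. Ng et al. (2025) recover the DAG of a Gaussian additive noise model, with a number of environments that is cubic in $m$ for complete graphs. Liu et al. (2024) use $2m+1$ auxiliary values, exponential family noise, and values at which the influence of a node's parents vanishes.

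In the last three works, the auxiliary variable is an external index. Our label has latent causes of its own, and separating them from its effects is the problem to be solved. The assumptions are not nested: those works allow the noise distribution to change with the index, and they identify more individual coordinates.

**Proof Techniques.** Removing sinks one at a time is standard for additive noise models (Peters et al., 2014; Ng et al., 2025). Definition 1 adapts the predimension inequalities of Hrushovski (1993) and Zilber's (2002) notion of a generic function. Its interpretation is close to the independence of mechanisms in Janzing and Schölkopf (2010). Measure-preserving transformations are a classical source of non-identifiability (Hyvärinen and Pajunen, 1999). We also use the discrete maximum principle and a Følner-type growth argument.

## 7 Looking Forward

Lu et al. (2021) close by discussing whether classification is causal, anticausal, or governed by hidden common causes. Under Assumptions 1 and 2, with $K\ge n+3$, one labelled distribution decides the matter. The label has no latent effects exactly when no explanation gives it a child. It has no latent causes exactly when the predictor from Phase 1 is constant. When it has both, Theorem 2 separates them.

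We have not settled the case $K=n+2$, or the case $K=n+1$ when every latent variable lies in the blanket. Our proof uses the fact that shifts commute, so it does not cover noise whose scale depends on the label. Finite-sample guarantees would need a quantitative form of Assumption 2 and regularity of the decoder.

## Appendix A: Definitions and Standard Facts

For $J\subseteq C$, define

$$
\omega^J_y(x)=\ell_y(x_{P_0})+\sum_{j\in J}\nu_j\big(N_{j,y}(x)\big),\qquad w^J=(\omega^J_y-\omega^J_1)_{y=2}^K .
$$

The other factors of the joint density do not involve $y$, so $w^C(x)$ is the vector of log-odds of $Y$ given $X=x$. We also write

$$
\psi_{j,y}(x)=\phi_{j,y}(x_{P_j})-\phi_{j,1}(x_{P_j}).
$$

We use three standard facts.

**(F1)** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Projections of Borel sets are universally measurable (Kechris, 1995, Sections 15 and 21).

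**(F2)** A real algebraic set of dimension at most $r$ is a finite union of smooth manifolds of dimension at most $r$ (Bochnak et al., 1998, Chapter 2). Hence the real tuples of transcendence degree at most $r$ over a countable subfield of $\mathbb R$ lie in countably many such manifolds.

**(F3)** Let $G$ be a dense subgroup of $\mathbb R$. A measurable function that is almost everywhere invariant under each translation in $G$ is almost everywhere constant. Consequently, if $\xi$ is measurable and $\xi(t+b)-\xi(t)$ is almost everywhere constant for each $b\in G$, then $\xi$ is almost everywhere affine.

To see the last statement, note that for each real $s$ the function $t\mapsto\xi(t+s)-\xi(t)$ is $G$-invariant. It therefore equals a constant $\lambda(s)$ almost everywhere. The function $\lambda$ is measurable and additive, hence linear, and Fubini's theorem gives the claim.

Definition 1 has two immediate consequences at a typical point $x$.

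**(T1)** The numbers $\phi_{j,y}(x_{P_j})$, for $j\in C$ and $y\in[K]$, are algebraically independent over $\mathbb Q$.

**(T2)** If $z_1=x_{P_j},z_2,\dots,z_r$ are distinct, then the $rK$ numbers $\phi_{j,y}(z_i)$ satisfy at most $|P_j|(r-1)$ independent rational linear relations. The same holds for $\ell_y$ and $P_0$.

For (T1), the arguments already lie in $\mathbb Q(x)$. For (T2), having $\delta$ relations bounds the transcendence degree by $|P_j|(r-1)+rK-\delta$, and this must be at least $rK$.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

The proof has four parts. Part I counts the constraints imposed by zero curl under any pattern of repetitions. Part II classifies the lattices of typical points with curl-free log-odds. Part III applies this classification to one claimed effect. Part IV removes the claimed effects one at a time. Throughout, $K\ge n+3$.

#### Part I: A rank bound

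Index the coordinates of $\mathbb Z^{K-1}$ by $2,\dots,K$, and let $\mathbf e_y$ be the unit vectors. Put $Q_L=\{0,\dots,L\}^{K-1}$ and $\Delta_yu(g)=u(g+\mathbf e_y)-u(g)$. The *curl* of a vector field $w=(w_2,\dots,w_K)$ is $(\Delta_yw_z-\Delta_zw_y)_{y,z}$.

**Lemma 1.** *Let $L\ge1$. Partition $Q_L$ into blocks, of which $r$ meet $Q_{L-1}$. On the space of rational vector fields that are constant on each block, the map $w\mapsto\operatorname{curl}w|_{Q_{L-1}}$ has rank at least $(K-2)(r-1)$.*

*Proof.* Merge all blocks that miss $Q_{L-1}$ into the block of the origin. This only shrinks the space of vector fields. Restrict further to those with $\sum_yw_y=0$, a space of dimension $(K-2)r$.

If such a vector field has zero curl, then on $Q_{L-1}$,

$$
\sum_y\Delta_yw_z=\Delta_z\sum_yw_y=0 .
$$

Thus $w_z(g)$ is the average of the numbers $w_z(g+\mathbf e_y)$. Every block meets $Q_{L-1}$, so the maximum of $w_z$ over $Q_L$ is attained in $Q_{L-1}$. By the averaging property, this maximum propagates along an increasing path to the corner $(L-1,\dots,L-1)$. The same is true of the minimum, so $w_z$ is constant. The kernel therefore has dimension at most $K-2$. ∎

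#### Part II: Lattices with zero curl

**Lemma 2.** *Let $J\subseteq C$. Let $(x^g)_{g\in\mathbb Z_{\ge0}^{K-1}}$ be typical points such that $g\mapsto w^J(x^g)$ has zero curl. Then $x^g_{P_i}=x^0_{P_i}$ for all $g$ and all $i\in\{0\}\cup J$. Moreover, for each $j\in J$ there is $\epsilon_j\in\{0,1\}$ such that*

$$
x_j^{\mathbf e_y}=x_j^0-\epsilon_j\,\psi_{j,y}(x^0)\qquad\text{for all }y\ge2 .
$$

*Proof.* All spans and dimensions in this proof are over $\mathbb Q$.

For $i\in\{0\}\cup J$, let $r_i(L)+1$ be the number of distinct values of $x^g_{P_i}$ on $Q_L$. For $j\in J$, let $\Lambda_j(L)\subset\mathbb R$ be the span of the numbers $\phi_{j,y}(x^g_{P_j})$, and let $V_j(L)$ be the span of the numbers $x^g_j-x^0_j$, where $g\in Q_L$ and $y\in[K]$. Put

$$
d_j(L)=\dim\big(V_j(L)+\Lambda_j(L)\big)-K,\qquad
c_j(L)=\dim\big(V_j(L)+\Lambda_j(L)\big)-\dim\Lambda_j(L).
$$

Let $M(L)$ be the largest of all the $r_i(L)$ and $c_j(L)$, and let

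$$
W(L)=\sum_ir_i(L)+\sum_jd_j(L).
$$

The functions $r_i$ and $d_j$ are nondecreasing. By (T1), $K\le\dim\Lambda_j\le K(r_j+1)$, so $0\le c_j\le d_j\le c_j+Kr_j$. With $A=(n+1)(K+2)$, this gives

$$
M(L)\le W(L)\le A\,M(L)\le A(L+1)^{K-1}. \tag{4}
$$

Let $T_L$ be the set of distinct entries of the forms

$$
(\ell_y,x^g_{P_0}),\qquad(\phi_{j,y},x^g_{P_j}),\qquad\big(\nu_j,N_{j,y}(x^g)\big),
$$

with $g\in Q_L$, $j\in J$ and $y\in[K]$. Let $\mathcal R_L\subseteq\mathbb Q^{T_L}$ be the space of rational linear relations among their values.

**Step I. An upper bound on the number of relations.** We claim that

$$
\dim\mathcal R_L\le n\,M(L). \tag{5}
$$

Adjoining the values of the entries to $\mathbb Q(x^0)$ raises the transcendence degree by at most $|T_L|-\dim\mathcal R_L$. We next adjoin the latent coordinates, one variable at a time. A variable in some $P_i$ takes at most $r_i(L)$ values other than its value at $x^0$. A variable $j\in J$ adds at most $c_j(L)$ to the transcendence degree, because $\Lambda_j(L)$ is already present.

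There are at most $n$ variables to adjoin, and the resulting field contains all the arguments of $T_L$. Typicality of $x^0$ gives $|T_L|\le|T_L|-\dim\mathcal R_L+nM(L)$, which is (5).

**Step II. A lower bound on the number of relations.** Let $L=k^2$ and $L'=(k-1)^2$. Put

$$
c_j'=\dim\big(V_j(L')+\Lambda_j(L)\big)-\dim\Lambda_j(L),
$$

and let $\rho$ be the largest of all the $r_i(L')$ and $c'_j$. We claim that, for all sufficiently large $k$,

$$
\dim\mathcal R_L\ge(K-2)\rho. \tag{6}
$$

For $v\in\mathbb Q^{T_L}$, define a vector field $w^v$ on $Q_L$ as follows. In the formula for $w^J(x^g)$, replace the value of each $\ell$-entry and each $\nu$-entry by the number that $v$ assigns to that entry. The arguments stay fixed.

Let $\Gamma$ be the integer matrix of the map $v\mapsto\operatorname{curl}w^v|_{Q_{L-1}}$. The actual values give zero curl, so every row of $\Gamma$ lies in $\mathcal R_L$. These rows vanish on the $\phi$-entries. We treat the three kinds of term in $\rho$ separately.

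*(a) Parents of the label.* Vectors $v$ supported on the $\ell$-entries produce all vector fields that are constant on the level sets of $x^g_{P_0}$. Lemma 1 gives

$$
\dim\mathcal R_L\ge\operatorname{rank}\Gamma\ge(K-2)r_0(L').
$$

*(b) Parents of a child $j$.* Let $\delta$ be the number of independent relations among the values of the $\phi_{j,y}$-entries, $y\in[K]$. These relations and the rows of $\Gamma$ have disjoint supports, so $\dim\mathcal R_L\ge\operatorname{rank}\Gamma+\delta$.

For a $\mathbb Q$-linear map $\lambda:\mathbb R\to\mathbb Q$, put $v(\nu_j,s)=-\lambda(s)$, and let $v$ vanish on all other entries. Then

$$
w^v_y(g)=\lambda\big(\psi_{j,y}(x^g)\big). \tag{7}
$$

As $\lambda$ varies, the arrays $\big(\lambda(\phi_{j,y}(z))\big)_{z,y}$ fill a subspace of codimension $\delta$, where $z$ ranges over the distinct values of $x^g_{P_j}$. The vector fields (7) therefore have codimension at most $\delta$ among those constant on the level sets of $x^g_{P_j}$. By Lemma 1, $\operatorname{rank}\Gamma\ge(K-2)r_j(L')-\delta$. Hence $\dim\mathcal R_L\ge(K-2)r_j(L')$.

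*(c) The child $j$ itself.* Write $\Lambda=\Lambda_j(L)$. For $L'\le l\le L$, let $s_l$ be the number of cosets $x^g_j+\Lambda$ with $g\in Q_l$. Let $b_l$ be the number of pairs $(x^g_j+\Lambda,\ x^g_{P_j})$ with $g\in Q_l$. Then $b_l\ge s_l\ge c'_j+1$.

All arguments of $\nu_j$ at the site $g$ lie in $x_j^g+\Lambda$. We may therefore repeat construction (7) with a separate $\lambda$ on each coset. Partition $Q_l$ according to the pairs above. If a coset accounts for $r$ blocks, then (T2), applied at a site of that coset, shows that the construction has codimension at most $n(r-1)$ on those blocks. The total codimension is at most $n(b_l-s_l)$.

Put $u_l=b_l-1-c'_j$, so that $u_l\ge b_l-s_l\ge0$. Lemma 1 on $Q_l$ gives

$$
\dim\mathcal R_L\ge(K-2)(c'_j+u_{l-1})-n\,u_l\qquad\text{for }L'<l\le L .
$$

Suppose that $\dim\mathcal R_L<(K-2)c'_j$. Then $nu_l>(K-2)u_{l-1}\ge(n+1)u_{l-1}$ for these $2k-1$ values of $l$. It follows that $u_{L'+1}\ge1$ and $u_L\ge(1+1/n)^{2k-2}$. For large $k$, this contradicts $u_L\le(k^2+1)^{K-1}$. This proves (6).

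**Step III. Comparing the bounds.** Let $D=W(L)-W(L')$. We have $r_i(L)\le r_i(L')+D$ and

$$
c_j(L)-c'_j\le d_j(L)-d_j(L')\le D .
$$

Thus $M(L)\le\rho+D$. By (5) and (6), $(K-2)\rho\le n(\rho+D)$. Since $K-2\ge n+1$, we obtain $\rho\le nD$. Now (4) gives

$$
W(k^2)\le A(n+1)\Big[W(k^2)-W\big((k-1)^2\big)\Big]
$$

for all large $k$. If $W$ were ever positive, $W(k^2)$ would grow exponentially in $k$, contrary to (4). Hence $W$ and $M$ vanish identically. In particular, each $x^g_{P_i}$ is constant in $g$.

**Step IV. The remaining patterns.** By (5), $\mathcal R_1=0$. Every curl equation at the origin must therefore cancel entry by entry.

Fix $j\in J$, put $\mathbf e_1=0$, and write $E_{ab}=N_{j,b}(x^{\mathbf e_a})$. For distinct $y,z\ge2$, cancellation of the $\nu_j$-entries means that

$$
\{E_{1y},E_{yz},E_{z1}\}=\{E_{1z},E_{y1},E_{zy}\}
$$

as multisets. By (T1), two of these terms with the same first index are different. Only two matchings remain.

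- If $E_{1y}=E_{zy}$, $E_{yz}=E_{1z}$ and $E_{z1}=E_{y1}$, then $x_j^{\mathbf e_y}=x_j^{\mathbf e_z}=x_j^0$.
- If $E_{1y}=E_{y1}$, $E_{yz}=E_{zy}$ and $E_{z1}=E_{1z}$, then $x_j^{\mathbf e_a}=x_j^0-\psi_{j,a}(x^0)$ for $a=y,z$.

This holds for every pair $y,z$, and $\psi_{j,y}(x^0)\ne0$. The same alternative must therefore hold for all classes. ∎

#### Part III: One claimed effect

**Lemma 3.** *Let $J\subseteq C$, and let $x:\mathbb R\to\mathbb R^m$ be measurable, with $x(t)$ typical for almost every $t$. Let $h\in\mathbb R^K$ be nonzero with $h_1=0$, and let $\mu$ be a real function with $e^\mu$ integrable. Suppose that, for some constants $a_y$,*

$$
w^J_y(x(t))=\mu(t-h_y)-\mu(t)+a_y\qquad\text{for all }y\ge2\text{ and almost every }t. \tag{8}
$$

*Then there are $j\in J$, $\alpha\ne0$ and $\gamma$ such that:*

*(i) $N_{j,y}(x(t))=\alpha(t-h_y)+\gamma$ for all $y$ and almost every $t$.*

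*(ii) $s\mapsto\mu(s)-\nu_j(\alpha s+\gamma)$ is almost everywhere affine.*

*Moreover, for a given $\mu$, at most one triple $(j,\alpha,\gamma)$ with $\alpha\neq0$ satisfies (ii).*

*Proof.* **Step I. Applying Lemma 2.** Let $G$ be the countable group generated by the $h_y$. Discard a $G$-invariant null set so that typicality and (8) hold at every remaining $t$.

For such $t$, the points $x^g=x(t-g\cdot h)$ have curl-free $w^J$, as in (1). By Lemma 2, the functions $x_{P_i}(t)$ are $G$-invariant for $i\in\{0\}\cup J$. So are the functions $\psi_{j,y}=\psi_{j,y}(x(t))$ for $j\in J$. Also,

$$
x_j(t-h_y)=x_j(t)-\epsilon_j(t)\psi_{j,y},
$$

where $\epsilon_j$ is measurable and takes values in $\{0,1\}$. Computing $x_j(t-h_y-h_z)$ in two ways gives

$$
\epsilon_j(t)\psi_{j,y}+\epsilon_j(t-h_y)\psi_{j,z}=\epsilon_j(t)\psi_{j,z}+\epsilon_j(t-h_z)\psi_{j,y}.
$$

For distinct $y,z\ge2$, (T1) implies $\epsilon_j(t-h_y)=\epsilon_j(t)$. Thus $\epsilon_j$ is $G$-invariant as well.

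**Step II. Some child moves.** Suppose that every $\epsilon_j$ vanishes almost everywhere, which includes the case $J=\emptyset$. Then $w^J(x(t))$ is $G$-invariant almost everywhere. Choose $y$ with $h_y\ne0$. By (8), the sequence $k\mapsto\mu(t-kh_y)$ is affine on $\mathbb Z$ for almost every $t$. Hence $\sum_{k\in\mathbb Z}e^{\mu(t-kh_y)}=\infty$ for almost every $t$, which contradicts integrability.

So some $\epsilon_j$ equals $1$ on a set of positive measure. At a point of this set,

$$
x_j(t-g\cdot h)=x_j(t)-g\cdot\psi_j\qquad\text{for all }g\in\mathbb Z^{K-1}.
$$

By (T1), $g\cdot h=0$ forces $g=0$. Thus $G$ has rank $K-1\ge2$ and is dense.

**Step III. Exactly one child moves, and it moves affinely.** By (F3), all the $G$-invariant functions in Step I are almost everywhere constant. If $\epsilon_j=0$, then $x_j$ is almost everywhere constant. If $\epsilon_j=1$, then $x_j$ is almost everywhere affine, with a slope $\alpha\ne0$ satisfying $\psi_{j,y}=\alpha h_y$.

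Two children with $\epsilon_j=1$ would have proportional vectors $\psi_j$, contrary to (T1). There is therefore exactly one such child, and (i) follows.

All the other terms in $w^J(x(t))$ are constant. By (8), the function $\mu(s)-\nu_j(\alpha s+\gamma)$ has almost everywhere constant increments under each shift $h_y$. Applying (F3) again gives (ii).

**Step IV. Uniqueness.** Suppose that two different triples satisfy (ii). Then, for some $\beta_0,\beta_1$ and almost every $s$,

$$
\nu_j(\alpha s+\gamma)-\nu_{j'}(\alpha's+\gamma')=\beta_1s+\beta_0 .
$$

Choose $s_0$ so that this holds throughout $s_0+\mathbb Q$. Pick $s_1,\dots,s_8$ in that set so that the sixteen entries $(\nu_j,\alpha s_i+\gamma)$ and $(\nu_{j'},\alpha's_i+\gamma')$ are distinct. Each choice needs to avoid only finitely many values.

The arguments and values of these entries lie in a field generated by fifteen numbers: $s_0,\alpha,\gamma,\alpha',\gamma',\beta_0,\beta_1$ and the eight values $\nu_j(\alpha s_i+\gamma)$. This contradicts the existence of a typical point. ∎

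#### Part IV: Removing the claimed effects

By (F1) and the equality of the observed laws, $\chi=f^{-1}\circ\tilde f$ is defined almost everywhere, and $(\chi(\tilde X),Y)$ has the law of $(X,Y)$. Both latent densities are positive, so $\chi(u)$ is typical for Lebesgue-almost every $u$.

The two models have the same Bayes classifier. Therefore

$$
\tilde w^{\tilde J}(u)=w^J(\chi(u))\qquad\text{for almost every }u \tag{9}
$$

holds with $\tilde J=\tilde C$ and $J=C$.

Suppose that (9) holds for some $J$ and some nonempty $\tilde J$. Let $k$ be the last element of $\tilde J$ in a topological order of the explanation. Then $k$ lies neither in $\tilde P_0$ nor in any $\tilde P_{k'}$ with $k'\in\tilde J$. Hence $u_k$ enters $\tilde w^{\tilde J}$ only through the terms $\tilde\nu_k(\tilde N_{k,y}(u))$.

Fix the other coordinates $u_{-k}$, and parametrize the remaining line by $t=\tilde N_{k,1}(u)$. Put $x(t)=\chi(u)$, $\mu=\tilde\nu_k$ and $h_y=\tilde\psi_{k,y}(u)$. For almost every $u_{-k}$, Fubini's theorem and Assumption 1(d) show that Lemma 3 applies.

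The function $\mu$ does not depend on $u_{-k}$. By the uniqueness statement, neither does the triple $(j,\alpha,\gamma)$. Since $\tilde N_{k,y}(u)=t-h_y$, we obtain

$$
N_{j,y}(\chi(u))=\alpha\tilde N_{k,y}(u)+\gamma\qquad\text{for all }y\text{ and almost every }u .
$$

This is (2), with $\tau(k)=j$.

Evaluating this identity at the realized label shows that $\alpha\tilde N_k+\gamma$ has the law of $N_j$. Comparing densities, $\tilde\nu_k(s)-\nu_j(\alpha s+\gamma)$ is almost everywhere constant. The contributions of $k$ and $j$ to (9) are therefore equal. After cancelling them, (9) holds for $\tilde J\setminus\{k\}$ and $J\setminus\{j\}$.

Continue until $\tilde J$ is empty. Each true child is used at most once, so $\tau$ is injective. The final instance of (9) is (3). ∎

### B.2 Proof of Theorem 2

The true model is itself an explanation. By Theorem 1, the largest number of children is $|C|$, so $\tau$ is a bijection. The product in (3) is then empty, which proves (i).

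Let $x$ be typical. If some $z\ne x_{P_0}$ had the same differences $(\ell_y-\ell_1)_{y\ge2}$ as $x_{P_0}$, we would have $K-1>|P_0|$ independent relations, contrary to (T2). These differences are therefore injective on a Borel set of full measure. By (F1), $\pi(\cdot\mid O)$ is equivalent to $X_{P_0}$. By (2), $Z_k=\alpha_k^{-1}\big(\psi_{\tau(k),y}(X)\big)_{y\ge2}$, and the same argument applies to it. This proves (ii).

For (iii), put $i=\tau(k)$ and $j=\tau(k')$. By (2) and (ii), the stated condition says that $X_i$ is almost surely a function of $X_{P_i\cup P_j}$. This is true if $i\in P_j$. Otherwise $i\notin P_i\cup P_j$, so $X_i$ has a conditional density given those variables and cannot be a function of them. ∎

### B.3 Proof of Proposition 1

Represent the perturbation of each $F\in\mathcal F$ as

$$
\sigma e^{-\|a\|^2/2}\sum_\kappa\theta_{F,\kappa}\frac{a^\kappa}{\sqrt{\kappa!}},
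$$

where $\kappa$ ranges over multi-indices and the coefficients are independent standard Gaussians. This series has the required covariance and is almost surely smooth. The expectation of the perturbed integral $\int e^{\nu_j}$ is $e^{\sigma^2/2}$ times the original integral, so the perturbed integral is almost surely finite.

**Step I. A fixed point is almost surely typical.** Fix $x$, an integer $k\ge1$, and a list $F_1,\dots,F_k\in\mathcal F$, with repetitions allowed. By (F2), the tuples $(a_1,\dots,a_k,v_1,\dots,v_k)$ of transcendence degree less than $k$ over $\mathbb Q(x)$ lie in countably many manifolds of dimension at most $k-1$. Fix one such manifold $\Sigma$.

Condition on all coefficients of degree at least $k$, and collect the others in $\theta\in\mathbb R^p$. Polynomials of degree less than $k$ interpolate arbitrary values at up to $k$ distinct points. Hence, wherever the entries $(F_i,a_i)$ are distinct, the equations

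$$
F_i(a_i)=v_i,\qquad i=1,\dots,k,
$$

form an affine system of rank $k$ in $\theta$.

Locally on $\Sigma$, we can solve this system for $k$ coordinates of $\theta$. They are locally Lipschitz functions of the other $p-k$ coordinates and of the point of $\Sigma$. The values of $\theta$ that admit a solution thus lie in countably many locally Lipschitz images of manifolds of dimension at most $p-1$. They form a null set.

A countable union over $k$, the lists and the manifolds shows that $x$ is almost surely typical.

**Step II. Almost every point is typical.** Transcendence degree is a Borel function of a real tuple, because algebraic independence is given by countably many polynomial inequations. The set of pairs consisting of coefficients and an atypical point is therefore a countable union of projections of Borel sets. It is measurable by (F1).

Fubini's theorem now gives Assumption 2 almost surely. The nonconstancy condition in Assumption 1(d) follows from (T1). ∎

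### B.4 Proof of Proposition 2

The training density of $X$ is positive. By Theorem 2, $\tilde\pi(\cdot\mid f(x))=\pi(\cdot\mid f(x))$ for Lebesgue-almost every $x$. In every $e\in\mathcal E_{all}$, the vector $X$ has a density and the mechanism of $Y$ is unchanged. This proves the first claim.

For the second claim we use the standard argument of Rojas-Carulla et al. (2018). Given $e$, form $e'$ by replacing the latent descendants of $Y$ with independent Gaussians. The law of $(X_{P_0},Y)$ is unchanged, and $\pi$ is the Bayes classifier in $e'$. For any predictor $q$,

$$
R^e(\pi)=R^{e'}(\pi)\le R^{e'}(q)\le\sup_{e''\in\mathcal E_{all}}R^{e''}(q).
$$

Taking the supremum over $e$ completes the proof. ∎

### B.5 Proof of Theorem 3

Write $w=w^C$ and $q(x)=\ell_2(x_{P_0})-\ell_1(x_{P_0})$. In both parts of the theorem, $m\ge K$.

**Step I. A sufficient condition.** Suppose that there are points $x,x'$ with

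$$
w(x)=w(x'),\qquad q(x)\ne q(x'),\qquad\operatorname{rank}Dw(x)=\operatorname{rank}Dw(x')=K-1. \tag{10}
$$

Near each point, complete $w-w(x)$ to a $C^1$ chart centred at that point. The density of $X$ in this chart is continuous and positive. Replace the last coordinate by the integral of this density along that coordinate, starting from zero. The new chart is a homeomorphism that carries the law of $X$ to Lebesgue measure, and its first $K-1$ coordinates are unchanged.

Let $S$ exchange the preimages of a small cube under the two charts, matching points with equal coordinates, and let it fix all other points. Then $S$ preserves both $w$ and the law of $X$. Hence $(S(X),Y)$ has the law of $(X,Y)$, and the decoders $f$ and $f\circ S$ give the same observed law. For a small enough cube, $S$ changes $q$ throughout both preimages. The invariant predictors differ there, so $\mathcal N$ holds.

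**Step II. Prescribing derivatives.** At a point, the matrix $Dw$ is a polynomial in the derivatives $\partial_i\ell_y$, $\partial_i\phi_{j,y}$ and $\nu_j'(N_{j,y})$. Regard these as free numbers. We can give each column $\partial_iw$, $i\in B$, any prescribed value:

- For $i\in P_0$, use the numbers $\partial_i\ell_y$.
- For $i\in C$, use the numbers $\nu_i'(N_{i,y})$. Add a common constant to make them all nonzero.
- For any other $i\in B$, use the numbers $\partial_i\phi_{j,y}$ for one child $j$ with $i\in P_j$.

Set all remaining derivatives to zero.

**Step III. The case $2\le K\le n$.** Give one parent and one child the column $\mathbf e_2$, and give $K-2$ other variables of $B$ the columns $\mathbf e_3,\dots,\mathbf e_K$. The difference between the parent direction and the child direction lies in $\ker Dw$ but not in $\ker Dq$. So $D(w,q)$ has rank $K$, and one of its $K\times K$ minors is a nonzero polynomial in the derivatives.

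Fix a point $x$ and condition on the values $\phi_{j,y}(x_{P_j})$. For each $j$, they are almost surely distinct. The derivatives in Step II then have a nondegenerate Gaussian law, so $D(w,q)(x)$ has rank $K$ almost surely. The implicit function theorem gives a nearby $x'$ satisfying (10).

Now suppose that $m>K$ and the mechanisms are smooth. Take a smooth chart centred at $x$ whose first $K$ coordinates are $w-w(x)$ and $q-q(x)$, and normalize its last coordinate as in Step I. Rotate the plane spanned by the $q$-coordinate and the last coordinate through an angle that is a small, nonzero, smooth function of the squared distance from the origin, supported inside the chart. This defines a diffeomorphism $S$ that preserves $w$ and the law of $X$ and changes $q$ on a set of positive measure. This proves (a).

**Step IV. The case $K=n+1\le m$.** Choose $x,x'$ that differ in every coordinate. Choose the values of the $\phi_{j,y}$ so that each $\nu_j$ has $2K$ distinct arguments at these two points. Choose the values of the $\ell_y$ so that $q(x)\ne q(x')$, and the values of one $\nu_j$ so that $w(x)=w(x')$. By Step II, we can choose the derivatives so that $Dw$ has rank $n=K-1$ at both points.

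Smooth functions with these values and derivatives exist. By the inverse function theorem, a pair satisfying (10) persists under perturbations that are sufficiently small in $C^1$ on a large closed ball. Polynomials multiplied by $e^{-\|a\|^2/2}$ are dense in $C^1$ on such a ball, so the Gaussian processes have full support there. The perturbed mechanisms therefore admit a pair satisfying (10) with positive probability. This proves (b). ∎
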